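# How Inefficient Are Pointwise Estimators of a Distribution Function from Ranked Set Samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider perfectly ranked sets of size $k$ from a continuous distribution function $F$, with every rank sampled in a positive limiting proportion. Dümbgen and Zamanzade showed that the pointwise likelihood estimator of $F(x)$ is asymptotically at least as precise as the stratified and the moment estimator. We determine how much any regular estimator can gain beyond this. For every $k$ we find the exact supremum, over designs and quantiles, of the ratio of asymptotic variance to information bound. It grows like $k/\log k$ for the likelihood estimator and like $0.407\ldots\times k$ for the moment estimator. If $t=F(x)$ is fixed, the worst case for the likelihood estimator is asymptotic to $\sqrt{\pi k/(2t(1-t))}/\log k$. One additional threshold, placed at a suitable quantile of $F$, reduces the ratio to at most 12 for every $k$ and every design. For balanced designs we find the exact worst case of the moment estimator over all $k$ and $t$, which is numerically $1.192$.

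**Key words:** Grouped data; information bound; relative asymptotic efficiency; Riccati equation; unbalanced design.

## I. The Setting

In ranked set sampling (McIntyre 1952) and judgement post-stratification (MacEachern et al. 2004), each measured unit comes with its rank in a set of $k\ge2$ units. We condition on the ranks $R_1,\dots,R_n$ and assume that they are correct. The measurements $X_1,\dots,X_n$ are then independent, and $X_i$ has distribution function $B_{R_i}\circ F$. Here $F$ is continuous, and $B_r$ and $\beta_r$ are the distribution function and density of $\mathrm{Beta}(r,k+1-r)$. Note that $\sum_r\beta_r\equiv k$.

As $n\to\infty$ with $k$ fixed, let the proportion of rank $r$ tend to $\pi_r>0$. We call $\boldsymbol\pi=(\pi_r)_{r=1}^k$ the design. All statements about large $k$ concern the variances obtained in this limit. Throughout,
$$t:=F(x)\in(0,1),\qquad q:=t(1-t),\qquad \bar\beta:=\sum_r\pi_r\beta_r(t),\qquad w_r:=\frac{\beta_r}{B_r(1-B_r)}.$$

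**Three estimators.** Dümbgen and Zamanzade (2013) compare three estimators of $F(x)$. The first, $\widehat F^{\rm S}$, averages the empirical distribution functions of the $k$ strata (Stokes and Sager 1988). The second, $\widehat F^{\rm M}$, matches the number of $X_i\le x$ to its expectation (Chen 2001). The third, $\widehat F^{\rm L}$, which they attribute to Kvam and Samaniego (1994), maximizes the likelihood of the indicators $1_{[X_i\le x]}$. The asymptotic variances of the last two are
$$K^{\rm M}(t)=\frac1{\bar\beta^2}\sum_r\pi_rB_r(t)(1-B_r(t)),\qquad K^{\rm L}(t)=\Big(\sum_r\pi_r\beta_r(t)w_r(t)\Big)^{-1}.$$
Their efficiency theorem (Theorem 4 of the talk, Theorem 5 of the full version) gives $K^{\rm L}\le\min(K^{\rm S},K^{\rm M})$ and
$$\sup_{\boldsymbol\pi}\frac{K^{\rm S}(t)}{K^{\rm L}(t)}=\infty,\qquad \frac{K^{\rm M}(t)}{K^{\rm L}(t)}\le\frac{k+k^{-1}+2}{4}.\tag{1}$$

**The question.** All three estimators reduce each measurement to an indicator. In a simple random sample this loses no information about $F(x)$. Here it can, because the $k$ strata share the same $F$ at every other threshold as well. For balanced designs, Huang (1997) proved that the maximizer of the full nonparametric likelihood is efficient, and he described its covariance through a Fredholm equation. We ask how far $K^{\rm L}$ and $K^{\rm M}$ can lie above the information bound. We know of no earlier determination of these worst cases.

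Section II introduces the bound. Section III contains the main results, for arbitrary designs, and Section IV treats balanced designs. Proofs are in the appendix.

## II. Estimation with Several Thresholds

**The information bound.** Let $\mathcal H$ be the set of Lipschitz functions with compact support in $(0,1)$. For $h\in\mathcal H$, the submodel $F+\theta\,h\circ F$ has Fisher information
$$\mathcal I(h):=\sum_r\pi_r\mathcal I_r(h),\qquad \mathcal I_r(h):=\int_0^1\frac{((\beta_rh)')^2}{\beta_r}\,du$$
at $\theta=0$. For the information in parametric ranked set models, see Stokes (1995) and Chen (2000). Define
$$1/K^*(t):=\inf\{\mathcal I(h):h\in\mathcal H,\ h(t)=1\}.$$

**Grouped data.** Let $T=\{u_1<\dots<u_d\}\subset(0,1)$ contain $t$, and put $u_0=0$, $u_{d+1}=1$. Grouping the measurements at the corresponding quantiles of $F$ gives a smooth, identifiable multinomial model. Its parameters are the values of $F$ at the thresholds, and its information form is $\mathcal I^T=\sum_r\pi_r\mathcal I_r^T$ with
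$$\mathcal I_r^T(h):=\sum_{j=0}^d\frac{\big((\beta_rh)(u_{j+1})-(\beta_rh)(u_j)\big)^2}{B_r(u_{j+1})-B_r(u_j)}.$$
The maximum likelihood estimator of $F(x)$ in this model has asymptotic variance
$$K^T(t):=1/\min\{\mathcal I^T(h):h(t)=1\}.$$
In particular, $K^{\{t\}}(t)=K^{\rm L}(t)$. The following consequence of standard theory shows that $K^*$ is the right benchmark.

**Proposition 1** (Benchmark). *If an estimator of $F(x)$ is regular along the submodels above, its limit distribution is the convolution of $\mathcal N(0,K^*(t))$ with some probability distribution. Moreover, $K^{T_j}(t)\downarrow K^*(t)$ for any increasing sequence of finite sets $T_j\ni t$ with dense union in $(0,1)$.*

## III. Asymptotic Relative Efficiencies

**The exact worst case.** Define $\Psi_k:[1,k]\to[1,k]$ by
$$\Psi_k\big(1+(k-1)z\big):=\Big(\int_0^\infty\frac{ds}{(1-z)e^s+ze^{ks}}\Big)^{-1},\qquad 0\le z\le1.$$

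**Theorem 2** (Worst case for each set size). *For any $k\ge2$, any design and any $t\in(0,1)$, the number $m:=q/(\bar\beta K^{\rm L}(t))$ lies in $[1,k]$, and*
$$\frac{K^{\rm L}(t)}{K^*(t)}\le\frac{\Psi_k(m)}{m},\qquad \frac{K^{\rm M}(t)}{K^*(t)}\le\Psi_k(m)\,\frac{k+1-m}{k}.$$
*These bounds are sharp:*
$$E_k^{\rm L}:=\sup_{\boldsymbol\pi,t}\frac{K^{\rm L}(t)}{K^*(t)}=\max_{1\le\mu\le k}\frac{\Psi_k(\mu)}{\mu},$$
$$E_k^{\rm M}:=\sup_{\boldsymbol\pi,t}\frac{K^{\rm M}(t)}{K^*(t)}=\max_{1\le\mu\le k}\Psi_k(\mu)\,\frac{k+1-\mu}{k}.$$

**Corollary 3** (Large sets). *As $k\to\infty$,*
$$E_k^{\rm L}\sim\frac{k}{\log k},\qquad \frac{E_k^{\rm M}}{k}\to\max_{0<z<1}\frac{(1-z)^2}{\log(1/z)}=0.407\ldots$$

Thus in the worst case $\widehat F^{\rm L}$ improves on $\widehat F^{\rm M}$ only by a logarithmic factor.

**Numerical examples.** The decimal values here and in Section IV are numerical evaluations of the stated formulas. No proof uses them.

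| $k$ | Bound (1) for $K^{\rm M}/K^{\rm L}$ | $E_k^{\rm L}$ | $E_k^{\rm M}$ |
|---|---|---|---|
| 2 | $9/8$ | 1.12 | 1.23 |
| 3 | $4/3$ | 1.29 | 1.60 |

**Fixed quantiles.** The suprema in Theorem 2 are approached as $t\downarrow0$ with $\pi_1/\pi_k$ of order $t^{k-1}$ and the other ranks negligible. The design changes with $t$, so there is no conflict with the tail equivalence that Dümbgen and Zamanzade prove for fixed designs. The loss is unbounded away from the tails too.

**Theorem 4** (Worst case at a fixed quantile). *For fixed $t\in(0,1)$, as $k\to\infty$,*
$$\sup_{\boldsymbol\pi}\frac{K^{\rm L}(t)}{K^*(t)}\sim\sqrt{\frac{\pi}{2t(1-t)}}\;\frac{\sqrt k}{\log k}.$$

The designs in the proof use essentially the three ranks $1$, $\lceil kt\rceil$ and $k$, again in very unequal proportions.

**A second threshold.** The unbounded loss comes from using exactly one threshold.

**Theorem 5** (Two thresholds). *For any $k\ge2$, any design and any $t\in(0,1)$ there is a number $t'=t'(k,\boldsymbol\pi,t)\in(0,1)$ such that*
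$$K^{\{t,t'\}}(t)\le12\,K^*(t).$$

The proof specifies $t'$. The constant 12 is not claimed to be optimal.

## IV. Balanced Designs

Now let $\pi_1=\dots=\pi_k=1/k$, which includes judgement post-stratification. Then $K^{\rm S}=K^{\rm M}$. With the modified Bessel functions $\mathsf I_\nu$ and $\mathsf K_\nu$, put
$$H(\tau):=\frac{e^{-2\tau}\big(\mathsf I_0(2\tau)+\mathsf I_1(2\tau)\big)}{2\,\mathsf I_1(2\sqrt\tau)\,\mathsf K_1(2\sqrt\tau)},\qquad\tau>0.$$
This function is bounded, since $H(0+)=1$ and $H(\infty)=2/\sqrt\pi$.

**Theorem 6** (Worst case for balanced designs). *In the balanced case, for all $k\ge2$ and $t\in(0,1)$,*
$$\frac{K^{\rm M}(t)}{K^*(t)}\le H\big((k-1)t(1-t)\big).$$
*Moreover, $\sup_{k,t}K^{\rm M}(t)/K^*(t)=C_*:=\sup_{\tau>0}H(\tau)$.*

Numerically, $C_*\approx1.192$, attained near $\tau=0.49$. So all three estimators have efficiency at least $1/C_*\approx0.839$ in balanced designs.

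Both $1/K^{\rm L}$ and $1/K^*$ are increasing and homogeneous of degree one in $\boldsymbol\pi$. Hence every design satisfies
$$K^{\rm L}(t)/K^*(t)\le C_*\max_r\pi_r\big/\min_r\pi_r.$$
Large losses of $\widehat F^{\rm L}$ therefore require strong imbalance.

**Implications for confidence intervals.** The exact pointwise intervals of Dümbgen and Zamanzade are asymptotically equivalent to the normal intervals based on $\widehat F^{\rm M}$. Compare their length with that of normal intervals with variance $K^*$. In balanced designs the ratio is at most $\sqrt{C_*}\approx1.092$. Over all designs and quantiles its supremum is $\sqrt{E_k^{\rm M}}$, about $0.64\sqrt k$ for large $k$.

## Appendix: Proofs

### A.1 Proof of Proposition 1

For $h\in\mathcal H$ and small $|\theta|$, an observation of rank $r$ has likelihood ratio $\beta_r(u+\theta h(u))(1+\theta h'(u))/\beta_r(u)$ at $u=F(X_i)$. This is smooth in $\theta$ with bounded derivatives, and the score is $(\beta_rh)'/\beta_r$. So the model is locally asymptotically normal with squared norm $\mathcal I(h)$, and $F(x)$ has derivative $h(t)$. The convolution theorem (van der Vaart and Wellner 1996, Theorem 3.11.2) gives a Gaussian factor with variance $\sup_h h(t)^2/\mathcal I(h)=K^*(t)$.

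By Hardy's inequality each $\mathcal I_r$ is continuous on the Sobolev space $H_0^1(0,1)$, in which $\mathcal H$ is dense. Cauchy–Schwarz gives $\mathcal I_r^T(h)\le\mathcal I_r(h)$, with equality if $\beta_rh$ is an affine function of $B_r$ on every cell. Any values on $T$ have such an interpolant in $H_0^1$. Cutting it off near 0 and 1 shows that
$$\mathcal I_r^T(h)=\inf\{\mathcal I_r(\tilde h):\tilde h\in\mathcal H,\ \tilde h=h\text{ on }T\}.\tag{2}$$
Thus $K^T\ge K^*$, and $K^T$ decreases as $T$ grows.

Let $h_j$ be a minimizer for $T_j$, let $h_{jr}$ be its interpolant for rank $r$, and put $\phi_{jr}=(\beta_rh_{jr})'/\beta_r$. Then
$$\sum_r\pi_r\int\phi_{jr}^2\,dB_r=1/K^{T_j}(t)\le1/K^*(t).$$
Along a subsequence, $\phi_{jr}\to\phi_r$ weakly in $L^2(B_r)$ for every $r$. The function $h(u):=\beta_r(u)^{-1}\int_0^u\phi_r\,dB_r$ does not depend on $r$ for $u\in\bigcup_jT_j$, and by continuity the same holds on $(0,1)$. Moreover $h(t)=1$, and $h=k^{-1}\sum_r\beta_rh\in H_0^1$. By weak lower semicontinuity, $1/K^*(t)\le\mathcal I(h)\le\lim_j1/K^{T_j}(t)$. ∎

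### A.2 The logit scale

Fix $t$ and substitute $u=u(s):=te^s/(1-t+te^s)$, so that $u(0)=t$ and $u'=u(1-u)$. Put
$$f_r(s):=\frac{u(1-u)\beta_r(u)}{q\beta_r(t)}=\frac{e^{rs}}{(1-t+te^s)^{k+1}},$$
$$d_r:=f_r'/f_r=r-(k+1)u,\qquad V:=-d_r'=(k+1)u(1-u).$$
The advantage of this scale is that $V$ does not depend on $r$. With $\delta_r:=d_r(0)$ we have
$$f_r(s)=e^{\delta_rs-\psi(s)},\qquad \psi(0)=\psi'(0)=0,\quad\psi''=V.\tag{3}$$

Write $h(u)=u(1-u)g(s)/q$. Then $h\in\mathcal H$ with $h(t)=1$ corresponds to a compactly supported Lipschitz function $g$ with $g(0)=1$. All infima below are over such $g$. Substitution and integration by parts give
$$\frac{q}{\beta_r(t)}\,\mathcal I_r(h)=\int f_r(g'+d_rg)^2\,ds=\int f_r(g'^2+Vg^2)\,ds=:Q_r(g).$$
Define $p_r:=\pi_r\beta_r(t)/\bar\beta$, $\omega_r:=qw_r(t)$, $f:=\sum_rp_rf_r$ and
$$J:=\inf_g\int f(g'^2+Vg^2)\,ds=A^++A^-,$$
where $A^+$ and $A^-$ are the infima of the integrals over $[0,\infty)$ and $(-\infty,0]$. Then $K^*(t)=q/(\bar\beta J)$, and
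$$m=\sum_rp_r\omega_r,\qquad\frac{K^{\rm L}(t)}{K^*(t)}=\frac Jm,\qquad\frac{K^{\rm M}(t)}{K^*(t)}=J\sum_r\frac{p_r}{\omega_r}.\tag{4}$$
Similarly, let $J^T:=q/(\bar\beta K^T(t))$, so that $m\le J^T\le J$.

As $\boldsymbol\pi$ varies, $p$ runs through all positive probability vectors. In lower bounds for suprema over designs we may let some $p_r$ vanish. Indeed, replacing each $p_r$ by $(1-\epsilon)p_r+\epsilon/k$ retains at least the fraction $1-\epsilon$ of $J$, and the sums in (4) are continuous in $p$.

The reflection $(r,t,s)\mapsto(k+1-r,1-t,-s)$ exchanges $A^+$ and $A^-$. To study $A^+$, define the following functions of $s$:
$$\lambda_r:=\frac{u(1-u)\beta_r(u)}{1-B_r(u)},\qquad a_r:=\frac{\lambda_r'}{\lambda_r}=\lambda_r+d_r,\qquad\alpha_r:=\frac{a_r}{1-u}.$$
Differentiation gives the Riccati equation
$$a_r'=a_r^2-d_ra_r-V.\tag{5}$$

**Lemma 7.** *(a) We have $\lambda_r\le ku$, $1\le\alpha_r\le k$ and $\alpha_1=1<\alpha_k$. If $k\lambda_r<u$, then*
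$$(1-u)(\alpha_r-1)(k-\alpha_r)\ge(1-1/k)(u-k\lambda_r).$$
*(b) With $Y\sim\mathrm{Bin}(k,t)$, we have $\omega_r=\mathbb E(Y\mid Y\ge r)-\mathbb E(Y\mid Y<r)$ and*
$$\max\big(1,\ |\delta_r|,\ \sqrt{V(0)}\big)\le\omega_r\le k.$$

**Proof.** (a) Let $Y\sim\mathrm{Bin}(k,u)$. Then $B_r(u)=\mathbb P(Y\ge r)$, and for nonempty $S\subset\{0,\dots,k\}$,
$$\frac{d}{ds}\log\mathbb P(Y\in S)=\mathbb E(Y\mid Y\in S)-ku.\tag{6}$$
With $\theta_r:=\mathbb P(Y=r-1\mid Y<r)$ we have $\lambda_r=(k+1-r)u\theta_r$. This is at most $ku$ and at most $k-r+u$. By (6),
$$a_r=1-u+\mathbb E(r-1-Y\mid Y<r).$$
Hence $\alpha_r-1\ge1-\theta_r\ge0$ and $\alpha_1=1<\alpha_k$. From $a_r=\lambda_r+d_r$ we get
$$(1-u)(k-\alpha_r)=k-r+u-\lambda_r\ge\max(0,\,u-k\lambda_r).$$
Finally, $k\lambda_r<u$ implies $\theta_r<1/k$.

(b) The number $\omega_r$ is the derivative of $\log(B_r(u)/(1-B_r(u)))$ at $s=0$, so the formula follows from (6). The reflected version of $a_r(0)$ is $a_r^-:=q\beta_r(t)/B_r(t)-\delta_r$, and $\alpha_r^-:=a_r^-/t\in[1,k]$ by (a). Therefore
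$$\omega_r=a_r(0)+a_r^-=(1-t)\alpha_r(0)+t\alpha_r^-\in[1,k].\tag{7}$$
Both summands are positive, $a_r(0)\ge\delta_r$ and $a_r^-\ge-\delta_r$. Thus $\omega_r\ge|\delta_r|$.

Let $Z_1$ be distributed as $Y-r$ given $Y\ge r$, and $Z_0$ as $r-1-Y$ given $Y<r$. Each has log-concave weights on the nonnegative integers, so $\mathbb P(Z\ge i+j)\le\mathbb P(Z\ge i)\mathbb P(Z\ge j)$. Summing over $i,j\ge1$ gives $\mathbb EZ(Z-1)\le2(\mathbb EZ)^2$. Equivalently, $\operatorname{Var}Z_i\le e_i^2-1/4$ with $e_i:=\mathbb EZ_i+1/2$. Since $\omega_r=e_0+e_1$, the variance decomposition with $B=B_r(t)$ yields
$$kq\le B(1-B)(e_0+e_1)^2+Be_1^2+(1-B)e_0^2-\tfrac14\le\omega_r^2-\tfrac14.$$
As $q\le1/4$, it follows that $V(0)=(k+1)q\le\omega_r^2$. ∎

The next lemma uses the classical link between quadratic functionals and Riccati inequalities.

**Lemma 8.** *(a) If $b\ge0$ is continuously differentiable on $[0,\infty)$ and $b'\le b^2-(f'/f)b-V$, then $A^+\le b(0)$.*

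*(b) For $\ell>0$ put*
$$D(\ell):=\sum_rp_rf_r(\ell)a_r(\ell),\qquad X(\ell):=\sum_rp_r\Big(\int_0^\ell\frac{ds}{f_r}\Big)^{-1}.$$
*Then $D(\ell)\ge f'(\ell)$, and with $T=\{t,u(\ell)\}$,*
$$\frac1{A^+}\le\int_0^\ell\frac{ds}{f}+\frac1{D(\ell)},\qquad\frac1{J^T}\le\frac1{X(\ell)}+\frac1{D(\ell)}.$$

**Proof.** Expanding the right-hand side shows that
$$f(g'^2+Vg^2)=f(g'+bg)^2-(fbg^2)'+f\big(b'-b^2+(f'/f)b+V\big)g^2.\tag{8}$$
For (a), take $g(s)=\exp(-\int_0^sb)$. The integral of (8) over any $[0,N]$ is at most $b(0)$. Since $g$ and $V$ are bounded and $f$ is integrable, $g$ can be cut off at arbitrarily small cost.

For (b), the inequality $D\ge f'$ follows from $a_r\ge d_r$. Apply (8) with $(f_r,a_r)$ in place of $(f,b)$. By (5),
$$\int_\ell^\infty f_r(g'^2+Vg^2)\,ds\ge f_r(\ell)a_r(\ell)\gamma^2,\qquad\gamma:=g(\ell).$$
By Cauchy–Schwarz, $\int_0^\ell f_rg'^2\ge(1-\gamma)^2/\int_0^\ell f_r^{-1}$, and the same holds for $f$. Both claims now follow from
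$$\min_\gamma\{X(1-\gamma)^2+D\gamma^2\}=(1/X+1/D)^{-1}.$$
For $J^T$ we use (2): there $g$ may depend on $r$, but $\gamma$ may not. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

**Lemma 9.** *The function $\Psi=\Psi_k$ is continuous and concave on $[1,k]$ and smooth on $(1,k]$. It satisfies $\Psi(1)=1$, $\Psi(k)=k$, $\Psi'(k)=k/(2k-1)$ and*
$$(\mu-1)(k-\mu)\Psi'(\mu)=\Psi(\mu)(\Psi(\mu)-\mu),\qquad 1<\mu\le k.\tag{9}$$

**Proof.** Let $L(s)=(1-z)e^s+ze^{ks}$. Continuity, smoothness and the boundary values follow from the definition. By Cauchy–Schwarz,
$$\Psi(1+(k-1)z)=\inf_g\int_0^\infty Lg'^2\,ds.\tag{10}$$
This is an infimum of affine functions of $z$, so it is concave. At $z=1$, the derivative of $\int_0^\infty L^{-1}$ with respect to $z$ is $1/(2k-1)-1/k$, which gives $\Psi'(k)$.

Finally, $\mu(s):=L'(s)/L(s)$ satisfies $\mu'=(\mu-1)(k-\mu)$ and $\Psi(\mu(s))=\big(L(s)\int_s^\infty L^{-1}\big)^{-1}$. Differentiating the latter identity at $s=0$ gives (9). ∎

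**Proof of Theorem 2.** *Upper bounds.* Let $\langle\cdot\rangle$ denote the average over $r$ with weights $p_rf_r(s)/f(s)$. The logarithmic derivative of the $r$-th weight is $d_r-\langle d\rangle$, and $\langle d\rangle=f'/f$. So (5) gives
$$\langle a\rangle'=\langle a^2\rangle-\langle d\rangle\langle a\rangle-V.$$
Put $\mu(s):=\langle\alpha\rangle$, which lies in $(1,k)$ by Lemma 7(a). Since $\langle a\rangle=(1-u)\mu$ and $\langle d\rangle=(1-u)\mu-\langle\lambda\rangle$, we obtain
$$\mu'=(1-u)\big(\langle\alpha^2\rangle-\mu^2\big)+(\langle\lambda\rangle+u)\mu-(k+1)u.\tag{11}$$

We claim that $b:=(1-u)\Psi(\mu)$ satisfies the hypothesis of Lemma 8(a). Fix $s$, and let $y\mapsto c_0+c_1y$ be the tangent to $\Psi$ at $\mu(s)$. By Lemma 9,
$$c_0\ge1-c_1,\qquad c_0\ge k(1-c_1),\qquad c_1\ge\frac k{2k-1}.\tag{12}$$
Using (11), we find
$$\frac{b^2-\langle d\rangle b-V-b'}{1-u}=(1-u)\Big[\Psi(\mu)(\Psi(\mu)-\mu)-c_1\big(\langle\alpha^2\rangle-\mu^2\big)\Big]+c_0(\langle\lambda\rangle+u)-(k+1)u(1-c_1).$$
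By (9), the square bracket equals $c_1\langle(\alpha-1)(k-\alpha)\rangle$. Hence the right-hand side is $\langle\Delta\rangle$, where
$$\Delta_r:=c_1(1-u)(\alpha_r-1)(k-\alpha_r)+c_0(\lambda_r+u)-(k+1)u(1-c_1).$$
It suffices to show that $\Delta_r\ge0$ for each $r$. The first term is nonnegative by Lemma 7(a).

If $c_1\ge1$, the first inequality in (12) gives $\Delta_r\ge(c_1-1)(ku-\lambda_r)\ge0$.

If $c_1<1$, the second inequality in (12) gives
$$\Delta_r\ge c_1(1-u)(\alpha_r-1)(k-\alpha_r)-(1-c_1)(u-k\lambda_r).$$
This is nonnegative when $k\lambda_r\ge u$. Otherwise Lemma 7(a) and the third inequality in (12) yield
$$\Delta_r\ge\big(c_1(2-1/k)-1\big)(u-k\lambda_r)\ge0.$$

The claim follows, so $A^+\le(1-t)\Psi(\sum_rp_r\alpha_r(0))$. By reflection, $A^-\le t\Psi(\sum_rp_r\alpha_r^-)$. Concavity and (7) now give
$$J\le\Psi(m).$$
As in the proof of Kantorovich's inequality, $1/\omega\le(k+1-\omega)/k$ for $\omega\in[1,k]$. Both upper bounds follow from (4).

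*Sharpness.* Fix $z\in[0,1]$, take $p=(1-z,0,\dots,0,z)$ and let $t\downarrow0$. Then $f_r(s)\to e^{rs}$ and $a_r(s)\to r$ locally uniformly, and $\omega_r\to r$. With $\mu=1+(k-1)z$, it follows that
$$m\to\mu,\qquad\sum_rp_r/\omega_r\to1-z+z/k=(k+1-\mu)/k.$$
For every $\ell>0$, Lemma 8(b) gives $\limsup 1/J\le\int_0^\ell L^{-1}+1/L'(\ell)$, with $L$ as in Lemma 9. Letting $\ell\to\infty$, we obtain $\liminf J\ge\Psi(\mu)$. By (4), both suprema are as stated. ∎

**Proof of Corollary 3.** For $0<z<1$ and $\mu=1-z+kz$,
$$\frac{k}{\Psi_k(\mu)}=\int_0^\infty\frac{dy}{(1-z)e^{y/k}+ze^y}\ \uparrow\ \frac{\log(1/z)}{1-z}\qquad(k\to\infty).\tag{13}$$
The functions $z\mapsto\Psi_k(\mu)/k$ are increasing on $[0,1]$. Their pointwise limit $(1-z)/\log(1/z)$, with values 0 and 1 at the endpoints, is continuous. So the convergence is uniform, which proves the claim for $E_k^{\rm M}$.

By (13), $\Psi_k(\mu)\ge k(1-z)/\log(1/z)$. Taking $z=1/(k\log k)$ gives $E_k^{\rm L}\ge(1-o(1))k/\log k$. Conversely, use $g(s)=(1-s/\ell)_+$ with $\ell=(\log k)/k$ in (10). Then
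$$\Psi_k(\mu)\le(1-z)\frac{e^\ell-1}{\ell^2}+kz\,\frac{e^{k\ell}-1}{(k\ell)^2}\le\mu\max\Big(\frac{e^\ell-1}{\ell^2},\frac{k}{\log^2k}\Big),$$
and the maximum is $(1+o(1))k/\log k$. ∎

### A.4 Proof of Theorem 4

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. If $r=r(k)$ satisfies $\delta_r/\sqrt{kq}\to y\in\mathbb R$, then Lemma 7(b), the central limit theorem and uniform integrability give
$$\frac{\omega_r}{\sqrt{kq}}\to\frac{\varphi(y)}{\Phi(y)\Phi(-y)}\ge4\varphi(0),$$
with equality at $y=0$. The inequality is equivalent to $(2\Phi(|y|)-1)^2\ge1-e^{-y^2/2}$, which compares the Gaussian measures of a square and its inscribed disc. Since $\omega_r\ge|\delta_r|$, a subsequence argument shows that, with $r_0=\lceil kt\rceil$,
$$\min_r\omega_r\sim\omega_{r_0}\sim\sqrt{8kq/\pi}.\tag{14}$$
We must show that $\sup_pJ/m$ is asymptotic to $(2k/\log k)/\sqrt{8kq/\pi}$.

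*Upper bound.* Let $g$ be the triangular function with $g(0)=1$ and support $[-\ell_-,\ell_+]$, where
$$\ell_+=\frac{\log k}{2k(1-t)},\qquad\ell_-=\frac{\log k}{2kt}.$$
For every $p$ we have $J/m\le\max_rQ_r(g)/\omega_r$. Let $\eta(y)=(e^y-1)/y$, with $\eta(0)=1$. Since $\psi\ge0$ in (3) and $\ell_\pm^2\sup V\to0$,
$$Q_r(g)\le(1+o(1))\Big(\frac{\eta(\delta_r\ell_+)}{\ell_+}+\frac{\eta(-\delta_r\ell_-)}{\ell_-}\Big)$$
uniformly in $r$. If $|\delta_r|\le k/\log^2k$, the right-hand side is $(1+o(1))2k/\log k$, and (14) gives the required bound.

If $\delta_r>k/\log^2k$, then $y:=\delta_r\ell_+$ lies in $[1/(2\log k),(\log k)/2]$. Using $\omega_r\ge\delta_r$ and the convexity of $e^y/y^2$, we obtain
$$\frac{Q_r(g)}{\omega_r}\le(1+o(1))\Big(\frac{e^y}{y^2}+\frac1{\delta_r\ell_-}\Big)=O\Big(\frac{\sqrt k}{\log^2k}\Big),$$
which is of smaller order. The case $\delta_r<-k/\log^2k$ is symmetric.

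*Lower bound.* Take $p_1=p_k=\epsilon:=1/(\sqrt k\log k)$ and $p_{r_0}=1-2\epsilon$. Since $\omega_r\le k$, (14) gives $m\sim\sqrt{8kq/\pi}$. Put
$$\ell:=\frac{\log(1/\epsilon)}{k(1-t)}\sim\ell_+.$$
By (3), $f\ge(1-2\epsilon)f_{r_0}\ge1-o(1)$ on $[0,\ell]$. Also
$$D(\ell)\ge\epsilon f_k(\ell)d_k(\ell)\sim k(1-t),$$
so $1/D(\ell)=o(\ell)$. Lemma 8(b) yields $A^+\ge(1-o(1))/\ell_+$. By reflection $A^-\ge(1-o(1))/\ell_-$. Hence $J\ge(1-o(1))2k/\log k$. ∎

### A.5 Proof of Theorem 5

By reflection we may assume $A^+\ge A^-$. Let $\ell$ be the smallest $s\in(0,0.4/m]$ with $f(s)=2$, and let $\ell=0.4/m$ if there is none. Put $t'=u(\ell)$ and $T=\{t,t'\}$.

Lemma 7(b) gives $m\ge1$ and $V(0)\le m^2$. Since $|V'/V|\le1$, we have $V\le e^{0.4}m^2\le0.24/\ell^2$ on $[0,\ell]$. Consequently
$$0\le\psi\le0.12\ \text{ on }[0,\ell],\qquad\ell\psi'(\ell)-\psi(\ell)=\int_0^\ell sV(s)\,ds\le0.12.\tag{15}$$
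As $f\le2$ on $[0,\ell]$, the test function $(1-s/\ell)_+$ shows that
$$J\le2A^+\le4(1+0.24/3)/\ell=4.32/\ell.$$
If $\ell=0.4/m$, then $J\le10.8\,m\le10.8\,J^T$ and we are done.

Otherwise $f(\ell)=2$. By (3), (15) and $|\delta_r|\le\omega_r$, we have $f_r\ge\exp(-\omega_r\ell-0.12)$ on $[0,\ell]$. Jensen's inequality gives
$$X(\ell)\ge\ell^{-1}e^{-m\ell-0.12}\ge\ell^{-1}e^{-0.52}\ge1/(1.7\,\ell).$$
The function $\log f+\psi=\log\sum_rp_re^{\delta_rs}$ is convex and vanishes at 0. Its derivative at $\ell$ is therefore at least $(\log2+\psi(\ell))/\ell$. By (15),
$$D(\ell)\ge f'(\ell)\ge2(\log2-0.12)/\ell\ge1/(0.9\,\ell).$$
Lemma 8(b) gives $J^T\ge1/(2.6\,\ell)$. Hence $K^T(t)/K^*(t)=J/J^T\le4.32\cdot2.6<12$. ∎

### A.6 Proof of Theorem 6

Put $\tau=(k-1)q$ and $G(\tau)=2\,\mathsf I_1(2\sqrt\tau)\mathsf K_1(2\sqrt\tau)$. We bound $K^{\rm M}/q$ from above by the numerator of $H(\tau)$, and $K^*/q$ from below by its denominator $G(\tau)$.

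*Step 1: The moment estimator.* For independent $Y,Y'\sim\mathrm{Bin}(k,t)$,
$$K^{\rm M}(t)=\frac1k\sum_r\mathbb P(Y'<r\le Y)=\frac{\mathbb E|Y-Y'|}{2k}.$$
For integers $j$ we have $|j|=\pi^{-1}\int_0^\pi(1-\cos j\theta)/(1-\cos\theta)\,d\theta$. Also $\mathbb E\cos((Y-Y')\theta)=(1-2q(1-\cos\theta))^k$. Integration by parts, with $d\theta/(1-\cos\theta)=-d\cot(\theta/2)$, gives
$$\frac{K^{\rm M}(t)}q=\frac1\pi\int_0^\pi(1+\cos\theta)\big(1-2q(1-\cos\theta)\big)^{k-1}d\theta\le e^{-2\tau}\big(\mathsf I_0(2\tau)+\mathsf I_1(2\tau)\big).\tag{16}$$
The inequality uses $0\le1-v\le e^{-v}$ for $v\in[0,1]$. It becomes an equality in the limit $k\to\infty$ with $\tau$ fixed.

*Step 2: A concavity property.* The function $N(z):=2z\,\mathsf I_1(z)\mathsf K_1(z)$ is concave on $(0,\infty)$. Results of this kind go back to Hartman (1977); we include a proof.

Since $N$ is a product of two solutions of $v''=(1+3/(4z^2))v$, it satisfies
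$$z^3N'''=(4z^3+3z)N'-3N,$$
and hence
$$z^3N''''+3z^2N'''=(4z^3+3z)N''+12z^2N'.$$
The standard Bessel expansions give $N'(0+)=1$ and $N''(0+)=N'(\infty)=N''(\infty)=0$. The first equation excludes a negative minimum of $N'$, so $N'\ge0$. The second then excludes a positive maximum of $N''$, so $N''\le0$.

Now let $\rho_0(\xi):=\sqrt{G(e^\xi)}$ and $z=2e^{\xi/2}$. Then $z\rho_0=\sqrt{zN(z)}$ is a geometric mean of positive concave functions of $z$, so it is concave in $z$. Therefore
$$2\rho_0''(\xi)+\rho_0'(\xi)=\frac z2\,\frac{d^2}{dz^2}(z\rho_0)\le0.\tag{17}$$
As functions of $\xi$, $y_1=\mathsf I_1(z)$ and $y_2=\mathsf K_1(z)$ solve $y''=(1/4+e^\xi)y$, with $y_1'y_2-y_1y_2'=1/2$. As $\rho_0^2=2y_1y_2$, we have $y_1'/y_1=\rho_0'/\rho_0+1/(2\rho_0^2)$. Differentiating gives the equation of Ermakov and Pinney (see Pinney 1950):
$$\frac{\rho_0''}{\rho_0}+\frac1{4\rho_0^4}=\frac14+e^\xi.\tag{18}$$

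*Step 3: The information bound.* In the balanced case $\bar\beta=1$ and $f=u(1-u)/q$. The substitution $y=\sqrt f\,g$ gives
$$\frac q{K^*(t)}=J=\inf_{y(0)=1}\int(y'^2+Wy^2)\,ds,\qquad W:=\frac14+(k-1)u(1-u).\tag{19}$$
Since $W$ is bounded, the infimum may be taken over $H^1(\mathbb R)$.

Let $\xi(s)=\log((k-1)u(1-u))$ and $\rho=\rho_0\circ\xi$. We have $\xi'^2=1-4u(1-u)$ and $\xi''=-2u(1-u)$. So (17) gives
$$\rho''=\rho_0''(\xi)-2u(1-u)\big(2\rho_0''(\xi)+\rho_0'(\xi)\big)\ge\rho_0''(\xi).$$
Consider the test function
$$y(s):=\frac{\rho(s)}{\rho(0)}\exp\Big(-\Big|\int_0^s\frac{dv}{2\rho(v)^2}\Big|\Big).$$
It decays exponentially because $\rho$ is bounded. For $s\ne0$, (18) yields $y''/y=\rho''/\rho+1/(4\rho^4)\ge W$, and thus $y'^2+Wy^2\le(yy')'$.

There are arbitrarily remote points with $y'\le0$ on the right and with $y'\ge0$ on the left. Integrating up to such points shows that $y\in H^1(\mathbb R)$ and
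$$J\le y'(0-)-y'(0+)=\rho(0)^{-2}=1/G(\tau).$$
Together with (16), this proves $K^{\rm M}(t)/K^*(t)\le H(\tau)$.

*Step 4: Sharpness.* Fix $\tau>0$, and let $k\to\infty$ and $t\downarrow0$ with $(k-1)q=\tau$. Then $W(s)\to1/4+\tau e^s$ pointwise. The minimizers in (19) are bounded in $H^1(\mathbb R)$, so a subsequence converges weakly and locally uniformly. Lower semicontinuity and Fatou's lemma give
$$\liminf J\ge\inf_{y(0)=1}\int\big(y'^2+(\tfrac14+\tau e^s)y^2\big)\,ds.$$
The minimizer on the right is proportional to $y_1(s+\log\tau)$ for $s\le0$ and to $y_2(s+\log\tau)$ for $s\ge0$. The minimal value is
$$\Big(\frac{y_1'}{y_1}-\frac{y_2'}{y_2}\Big)(\log\tau)=\frac1{G(\tau)}.$$
By Steps 1 and 3, $K^{\rm M}(t)/K^*(t)\to H(\tau)$. Since $\tau>0$ was arbitrary, the supremum equals $C_*$. ∎
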